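# A SHORT ANALYSIS OF VOTING ALGORITHMS FOR THE MOTIF FINDING PROBLEM

Claude

*Autonomous unpublished manuscript*

In the VM model, a uniformly random motif of length $L$ is planted, with independent mutations, in each of $n$ random DNA sequences. Liu, Ma and Wang [1] state that, once $L$ and $n$ exceed explicit thresholds, $r$ rounds of their voting algorithms find an optimally scoring motif with probability at least $1-(3/4)^r-4L/n$. We show that this statement is false in full generality, and we give a short proof of a corrected version with the same threshold on $L$ and the same constants. The stated bound holds unless $r$ is at least linear in $L$ and $n$ is also exponential in $L$, at rates that depend on the mutation probability. For unrestricted $r$ and $n$, it holds for all but an exponentially small fraction of motifs. The proof uses only the inequalities of Hoeffding and Markov.

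## 1. INTRODUCTION

Binding sites and other regulatory signals appear in DNA as inexact copies of a short string, called a motif. Pevzner and Sze [2] introduced planted models for testing methods that recover such a string. In their VM model, each of $n$ random sequences of length $m$ contains one copy of a motif $c$ of length $L$. Every letter of the copy mutates independently with probability $\frac34-\epsilon$.

Liu, Ma and Wang [1] proposed Selecting One Voting algorithm and its generalization, Selecting $k$ Voting algorithm. Both collect a set $\mathcal C$ of candidates in $r$ rounds and output the one with the best score. Theorems 3.1 and 3.2 of Ref. 1 assume that $c$ is uniformly random, that $n/\log n\ge 9/(2\epsilon^2)$, and that

$$L>\frac{9}{8\epsilon^2\delta^2}\log\frac{3m}{\epsilon}. \tag{1}$$

Here $\delta$ depends on $k$ and $\epsilon$, and $\delta=\epsilon$ for $k=1$. The estimate behind both theorems is

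$$\Pr(c\in\mathcal C)\ \ge\ 1-\left(\frac34\right)^r-\frac{4L}{n}. \tag{2}$$

Their remaining hypothesis, that $c$ has the best score, serves only to pass from $c\in\mathcal C$ to the output being $c$.

Other work analyzes different algorithms. Fu, Kao and Wang [3] recover almost every motif. Fu, Fu and Xue [4] recover every sufficiently long motif when the mutation rate is small enough, and they remark that the algorithm of Liu et al. lacks a rigorous analysis. We know of no argument for (2) other than the original one. That argument treats every non-planted $L$-mer as fresh random text, although such an $L$-mer may overlap the planted copy.

This paper makes two contributions. Put $\theta=e^{-8\epsilon^2\delta^2L/9}$.

First, under (1) and for every $k$, we prove (2) whenever $r\le3\epsilon^2\delta^2L$ or $n\le L/\theta$. For all $r$ and $n$, we prove (2) conditionally on $c$, for all but a fraction $11\theta$ of motifs (Theorem 3.1). The original proof finds a good starting pattern, bounds two tails given that pattern, and analyzes the vote by cases. We need neither a good pattern nor the analysis of the vote by cases. We bound the expected number of wrongly aligned sequences and compare it with the margin by which the planted copies elect $c$.

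Second, we show that some restriction is unavoidable. The theorems of Ref. 1 fail for $k=1$, $m=L+2$, $r=5L$, $n=5^L$, a small mutation rate and large $L$, even with the hypothesis on the score (Theorem 4.1). So we do not prove the unrestricted printed statement, because it is false. The counterexample is not needed for Theorem 3.1.

From Ref. 1 we keep the use of Hoeffding's inequality, the agreement probability $\frac14+\frac43\epsilon\delta$, and the worst-case treatment of wrongly aligned sequences. Overlaps are handled by the standard fact that a uniform string matches its own shift independently at different positions; see Arratia and Waterman [5] for self-overlapping matches in general. Excluding a small set of motifs has a precedent in Ref. 3.

## 2. PROBABILITY MODEL

Let $\Sigma=\{A,C,G,T\}$, $L<m$ and $0<\epsilon\le\frac34$. Logarithms are natural. An *$L$-mer* is a substring of length $L$, and $d$ denotes Hamming distance. If $t$ has length $L$ and $s$ is longer, $d(t,s)$ is the least distance from $t$ to an $L$-mer of $s$. A *consensus* of several strings of equal length has a most frequent letter in every column.

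We identify $\Sigma$ with $\mathbb Z_4$ and add strings letter by letter. The motif $c$ is uniform in $\Sigma^L$. Its copies are $c_i=c+e_i$ for $1\le i\le n$. Each letter of the *noise* $e_i$ is $0$ with probability $\frac14+\epsilon$ and takes each other value with probability $\frac14-\frac\epsilon3$. The input $s_i$ is a uniform string of length $m$ in which a uniformly chosen $L$-mer is overwritten by $c_i$. All these letters and positions are drawn independently.

The *score* of $u\in\Sigma^L$ is $\sum_i d(u,s_i)$, and smaller scores are better.

## 3. ALGORITHMS

We recall the algorithms of Ref. 1 as we analyze them. We use the following form of Hoeffding's inequality [6].

**Lemma 3.1.** *Let $X$ be a sum of $N$ independent random variables, each confined to an interval of length $w$. For $x>0$, both $\Pr(X\ge E X+x)$ and $\Pr(X\le EX-x)$ are at most $e^{-2x^2/(Nw^2)}$.*

### 3.1. Voting Algorithm

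Given a starting pattern $t\in\Sigma^L$, the *voting algorithm* takes from each $s_i$ an $L$-mer nearest to $t$ and returns a consensus of these $n$ strings. Ties may be broken arbitrarily.

Call $s_i$ *misaligned* if an $L$-mer at a non-planted position is at least as close to $t$ as $c_i$ is. Every other sequence votes with its planted copy. The planted copies usually elect $c$ by a wide margin, so some misalignment does no harm.

**Lemma 3.2.** *Given any value of $c$, the following holds with probability at least $1-3Le^{-\epsilon^2n/8}$: voting returns $c$ from every starting pattern that misaligns at most $\frac5{12}\epsilon n$ sequences.*

**Proof.** Fix a column $j$ and a letter $u\ne c[j]$. Among $c_1[j],\dots,c_n[j]$, the lead of $c[j]$ over $u$ is a sum of $n$ independent variables in $[-1,1]$, and its mean is $\frac43\epsilon n$. By Lemma 3.1 with $x=\frac12\epsilon n$, the lead exceeds $\frac56\epsilon n$ except with probability $e^{-\epsilon^2n/8}$. There are $3L$ pairs $(j,u)$, and each misaligned sequence reduces a lead by at most $2$. □

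### 3.2. Selecting $k$ Voting Algorithm

Let $rk\le n$. In each of $r$ rounds, *Selecting $k$ Voting algorithm* picks $k$ unused sequences at random. For every choice of one $L$-mer from each, it takes a uniformly random consensus of these $k$ strings, votes from it, and adds the result to $\mathcal C$. It outputs a candidate of least score. *Selecting One Voting algorithm* is the case $k=1$. The indices picked are independent of the input, so we regard them as fixed.

In each round, one choice consists of the $k$ planted copies. Call its consensus $t$ the *seed* of the round. Then $t=c+e$, where $e$ is a random consensus of the $k$ noise strings. A uniformly random consensus breaks ties independently in different columns. As in Ref. 1, define $\delta$ by

$$\Pr(e[j]=0)=\tfrac14+\delta .$$

By symmetry, each other value has probability $\frac14-\frac\delta3$. Also $0<\delta\le\frac34$. Indeed, if $u\neq0$ is a most frequent letter of a noise column, then exchanging $u$ and $0$ gives a column that is at least as likely, and strictly more likely if the column is constant.

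Recall that $\theta=e^{-8\epsilon^2\delta^2L/9}$, so (1) says exactly that $m\theta<\epsilon/3$. The key step is to leave $c$ random. Overlaps then create no dependence at all.

**Lemma 3.3.** *The seed of a round misaligns any given $s_i$ with probability at most $m\theta^2$.*

**Proof.** Condition on the planting positions, and number the positions of $s_i$ so that $c_i$ occupies $1,\dots,L$. Extend $e_i$ by zeros and put $z=s_i-e_i$. This is the background with the unmutated $c$ planted in it, so it is a uniform string independent of the noise and of $e$.

Fix another $L$-mer, at positions $h+1,\dots,h+L$ with $h\ne0$. For $1\le j\le L$, let $X_j$ and $Y_j$ be the indicators of $t[j]=s_i[j]$ and $t[j]=s_i[j+h]$. Then

$$X_j=1\iff e[j]=e_i[j],\qquad Y_j=1\iff z[j+h]-z[j]=e[j]-e_i[j+h].$$

List the differences $z[j+h]-z[j]$ by increasing $j$ if $h>0$, and by decreasing $j$ if $h<0$. Each involves a letter $z[j+h]$ that occurs in no earlier one, so they are independent and uniform. Hence, given the noise and $e$, the $Y_j$ are independent with mean $\frac14$. Each $X_j$ depends only on column $j$ of the noise and of $e$. Therefore all $2L$ indicators are independent.

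If $s_i$ was not picked in this round, then

$$EX_j=\left(\tfrac14+\epsilon\right)\left(\tfrac14+\delta\right)+3\left(\tfrac14-\tfrac\epsilon3\right)\left(\tfrac14-\tfrac\delta3\right)=\tfrac14+\tfrac43\epsilon\delta .$$

If it was picked, note that $e[j]$ agrees with at least as many of the $k$ noise letters as $0$ does. By symmetry among these letters, $EX_j\ge\frac14+\epsilon\ge\frac14+\frac43\epsilon\delta$. Either way, Lemma 3.1 with $N=2L$ and $w=1$ gives

$$\Pr\Big(\sum_jX_j-\sum_jY_j\le0\Big)\le e^{-(4\epsilon\delta L/3)^2/L}=\theta^2 .$$

There are fewer than $m$ values of $h$. □

The bound (2) is trivial for $n\le4L$. For larger $n$, the two lemmas give our main result.

**Theorem 3.1.** *Assume (1), $n>4L$ and $rk\le n$.*

*(a) The first round alone puts $c$ in $\mathcal C$ with probability at least $1-\theta-3L/n$. In particular, (2) holds if $r\le3\epsilon^2\delta^2L$ or $n\le L/\theta$.*

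*(b) There is a set of at most $11\theta\cdot4^L$ exceptional motifs, not depending on $r$, such that (2) holds conditionally on every other value of $c$.*

*Whenever $c\in\mathcal C$ and $c$ is the unique string of least score, the algorithm outputs $c$.*

**Proof.** Since $\epsilon,\delta\le\frac34$ and $m>L$, (1) gives $L>2\epsilon^{-2}\log(4L)$. Hence

$$\frac{n}{\log n}>\frac{4L}{\log(4L)}>\frac8{\epsilon^2}. \tag{3}$$

So the event of Lemma 3.2 fails with probability at most $3L/n$. Let $B_\rho$ be the number of sequences misaligned by the seed of round $\rho$. It remains to find a round with $B_\rho\le\frac5{12}\epsilon n$. By Lemma 3.3,

$$EB_\rho\le nm\theta^2<\tfrac13\theta\epsilon n. \tag{4}$$

(a) By (4) and Markov's inequality, $\Pr(B_1>\frac5{12}\epsilon n)\le\theta$. This proves the first claim. If $n\le L/\theta$, then $\theta\le L/n$. If $r\le3\epsilon^2\delta^2L$, then $\theta\le(3/4)^r$, because $3\log\frac43<\frac89$. Either inequality gives (2).

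(b) Call $c$ exceptional if $E(B_1\mid c)>\epsilon n/32$. By (4) and Markov's inequality, this has probability at most $11\theta$. Condition on any other $c$.

Let $F_\rho$ consist of the $k$ sequences of round $\rho$, their planting positions and the seed. The variables $Z_\rho=E(B_\rho\mid F_\rho)$ are independent, and by symmetry each has mean at most $\epsilon n/32$. By Markov's inequality, they all exceed $\epsilon n/24$ with probability at most $(3/4)^r$.

Given $F_\rho$, the count $B_\rho$ is a sum of $n$ independent indicators, $k$ of them constant. By Lemma 3.1 and (3),

$$\Pr\big(B_\rho\ge Z_\rho+\tfrac38\epsilon n\text{ for some }\rho\big)\le re^{-9\epsilon^2n/32}\le \frac r{n^2}\le\frac1n .$$

Since $\frac1{24}+\frac38=\frac5{12}$, the total failure probability is at most $(3/4)^r+(3L+1)/n$. This gives (2).

The last assertion of the theorem follows from the output rule. □

**Remark.** Suppose the non-planted $L$-mers are replaced by fresh uniform strings, which is how the argument of Ref. 1 treats them. Then the proof of Lemma 3.3 works conditionally on each $c$, and so does (4). Condition (1) forces $L\ge5$ and $\theta<1/20$, so no motif is exceptional. In that idealized model, the proof above gives (2) for all $c$, $k$, $r$ and $n$ with $rk\le n$.

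## 4. A COUNTEREXAMPLE

In the actual model, a motif that resembles its own shifts can defeat the vote. Fix $0<\epsilon<\frac34$, let $p=\frac34-\epsilon$ be the mutation rate, and take

$$k=1,\qquad m=L+2,\qquad r=5L,\qquad n=5^L. \tag{5}$$

We let $L\to\infty$, so both numerical hypotheses of Ref. 1 eventually hold. Let $c^\circ$ have the letter $C$ at position $\ell=\lfloor L/2\rfloor$ and $A$ everywhere else.

In the next two lemmas, $s$ is one input sequence generated with $c=c^\circ$. Its $L$-mers are $W_h=s[h+1]\cdots s[h+L]$ for $h=0,1,2$. The planted one is $W_H$, where $H$ is uniform.

Call a pattern $t$ *rough* if it contains $ACG$ at least $\sqrt L$ times. If exactly one $h$ minimizes $d(t,W_h)$, let $V(t,s)$ be $1$, $-1$ or $0$ according as $W_h[\ell]$ is $A$, $C$ or neither. Otherwise let $V(t,s)=-1$. Under any tie-breaking rule, $V$ is a lower bound on what $s$ contributes to the lead of $A$ over $C$ in column $\ell$.

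**Lemma 4.1.** *Uniformly over fixed rough patterns $t$, we have $E\,V(t,s)=\frac49\epsilon+o(1)$.*

**Proof.** Let $J=\{1,2,\ell,\ell+1,\ell+2,L+1,L+2\}$. The letters of $s$ outside $J$ are independent noisy copies of $A$. They are jointly independent of $H$ and the letters in $J$. Let $d_h$ count the mismatches between $t$ and $W_h$ at positions of $s$ outside $J$, and let $g$ be the least index minimizing $d_h$.

For $h\ne h'$, the difference $d_h-d_{h'}$ is a sum of independent terms in $[-1,1]$, one for each position $x\notin J$. If $t[x-2]t[x-1]t[x]=ACG$, the term takes each of the values $\pm1$ with probability at least $p/3$. So the sum has variance $\sigma^2\ge\frac23p(\sqrt L-3)$.

By the Berry–Esseen theorem [7], the distribution function of a sum of independent terms in $[-1,1]$ is within $O(1/\sigma)$ of the normal one with the same mean and variance. Hence $\Pr(|d_h-d_{h'}|\le7)=o(1)$. Since $|J|=7$, with probability $1-o(1)$ the index $g$ is the unique minimizer of $d(t,W_h)$.

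Now $g$ is independent of $H$ and the letters in $J$. So $W_g[\ell]=s[\ell+g]$ is a noisy copy of $C$ with probability $\frac13$, namely when $H=g$, and a noisy copy of $A$ otherwise. The expected lead of $A$ over $C$ is $(\frac23-\frac13)\cdot\frac43\epsilon$. □

Although voting prefers the wrong letter, $c^\circ$ has the best expected score when mutations are rare.

**Lemma 4.2.** *If $p\le1/300$ and $L$ is large, then $E\big(d(u,s)-d(c^\circ,s)\big)\ge1/100$ for every $u\in\Sigma^L\setminus\{c^\circ\}$.*

**Proof.** Put $D=d(u,c^\circ)\ge1$, and let $z$ be $s$ before mutation. Each $L$-mer of $z$ is within distance $4$ of $c^\circ$, so $d(u,z)\ge D-4$.

Among positions $\ell-2,\dots,\ell+2$, a non-planted $L$-mer of $z$ has exactly one $C$. It lies left of $\ell$ if $H=0$ and right of $\ell$ if $H=2$. So for at least one of these two values of $H$, the string $u$ cannot occur in $z$. Thus

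$$E\,d(u,z)\ge\max\{\tfrac13,\,D-4\}\ge D/12 .$$

Apply the mutations one at a time and follow $\Phi=\min_hd(u,W_h)-d(c^\circ,W_H)$. Initially $\Phi=d(u,z)$, and finally $\Phi\le d(u,s)-d(c^\circ,s)$. Each mutation changes $\Phi$ by at most $2$. A mutation at position $x$ does not change it if

$$3\le x\le L\quad\text{and}\quad u[x-2]=u[x-1]=u[x]=c^\circ[x-H]=A,$$

because all four distances then increase by one. Since $u$ has at most $D+1$ letters other than $A$, at most $4+3(D+1)+1\le11D$ positions violate this condition. So the final mean of $\Phi$ is at least $D/12-22pD\ge D/100$. □

**Theorem 4.1.** *Fix $0<\epsilon<\frac34$ and take the parameters (5), with $c$ uniformly random. As $L\to\infty$,*

$$\Pr(c\notin\mathcal C)\ge(1-o(1))\,4^{-L},$$

*and for large $L$ this exceeds $(3/4)^r+4L/n$. If $p\le1/300$, the same lower bound holds for the event that $c\notin\mathcal C$ and $c$ is the unique string of least score.*

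**Proof.** Condition on $c=c^\circ$, which has probability $4^{-L}$. Every $L$-mer of an input sequence covers its positions $3,\dots,L$. These contain $\lfloor(L-2)/3\rfloor$ disjoint triples. Given the planting position, the triples are independent, and each equals $ACG$ with probability at least $(p/3)^3$. By Lemma 3.1, all $3r$ starting patterns are rough except with probability $re^{-\Omega(L)}=o(1)$.

Condition further on $r$ selected sequences for which this holds. For each starting pattern, Lemmas 4.1 and 3.1 show that the other $n-r$ sequences give $A$ a lead of more than $r$ over $C$ in column $\ell$, except with probability $e^{-\Omega(n)}$. The selected sequences cannot cancel such a lead. Hence $\Pr(c\notin\mathcal C\mid c=c^\circ)=1-o(1)$.

Now let $p\le1/300$, and condition only on $c=c^\circ$. By Lemmas 4.2 and 3.1, some $u\ne c^\circ$ scores at least as well as $c^\circ$ with probability at most $4^Le^{-\Omega(n/L^2)}=o(1)$.

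Finally, $(3/4)^r+4L/n=(243/1024)^L+4L\cdot5^{-L}=o(4^{-L})$. □

Conditioning on $c$ having the least score can only increase the probability of the second event in Theorem 4.1. So Theorem 3.1 of Ref. 1, which is the case $k=1$ of its Theorem 3.2, also fails when the score hypothesis is read as a conditioning.

## 5. CONCLUSION

Under the original condition on $L$ and for $n>4L$, two applications of Hoeffding's inequality and one of Markov's show that a single round misses the motif with probability at most $\theta+3L/n$. This gives the bound of Liu, Ma and Wang for every $k$ when $r\le3\epsilon^2\delta^2L$ or $n\le L/\theta$. One further step gives it for all $r$ and $n$ outside a fraction $11\theta$ of motifs.

For $k=1$ and each fixed $\epsilon<\frac34$, the counterexample shows that the limits on $r$ and $\log n$ have the right order in $L$, and that exceptional motifs exist. We have not determined the best constants in these limits.
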